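\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{enumitem}
\setlist{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\err}{err}
\newcommand{\mypara}[1]{\smallskip\noindent\emph{#1} }
\newcommand{\myparab}[1]{\smallskip\noindent\textbf{#1} }

\title{Optimal Nearest-Neighbor Search from Plackett-Luce Rankings\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
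\maketitle

\begin{abstract}
This paper determines how precisely nearest neighbors can be found from noisy rankings. Each of $n$ agents ranks $m$ alternatives under a Plackett-Luce model whose weights decay exponentially with distance in a latent $d$-dimensional cube. For $d=1$, Liu, Wu, Liu and Xia separate the agents within distance $c_1\epsilon$ of a query from those beyond $c_2\sqrt\epsilon$. They leave open both the quadratic gap and the case $d\ge2$.

We give a polynomial-time algorithm that separates distance $r-\delta$ from distance $r+\delta$, for all queries and all radii $r$ at once. Suppose that each of $n$ and $m$ is at least a large multiple of the logarithm of the other. For every fixed $d\ge2$ we achieve $\delta=O(\sqrt{\log n/m})$, and we show that no algorithm does better. The line is harder: there the optimal $\delta$ has order $(\log n/m)^{1/3}$ whenever $n/\log n\ge m^{2/3}$. For alternatives, the optimal $\delta$ has order $\sqrt{\log m/n}$ in every dimension.
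\end{abstract}

\section{Introduction}
This paper gives optimal guarantees for neighbor search in the learning-to-rank model of Liu, Wu, Liu and Xia~\cite{LWLX18}. Agents $x_1,\dots,x_n$ and alternatives $y_1,\dots,y_m$ are hidden points of $\R^d$, drawn from unknown distributions. Each agent reports one random ranking, in which nearby alternatives tend to come first. Nothing else is observed.

\myparab{The nearest neighbor problem.} An $(\alpha,\beta)$-nearest neighbor set for $x_i$ contains every agent within distance $\alpha$ of $x_i$ and no agent farther than $\beta$. The question is how close $\alpha$ and $\beta$ can be.

\myparab{What was known.} Liu et al.\ showed that sorting agents by Kendall-tau distance fails in this model. Their main theorem~\cite[Theorem 4.1]{LWLX18} states that for $d=1$ another algorithm, Global-kNN, returns a $(c_1\epsilon,c_2\sqrt\epsilon)$-nearest neighbor set. They pose the gap between the two exponents as an open problem, and they explain that their analysis is tied to the line. The analysis in the conference version~\cite{LWLX19} is also one-dimensional. We know of no stronger guarantee for this model; Section~\ref{sec:related} discusses related models.

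\myparab{Optimal algorithms.} We construct $(r-\delta,r+\delta)$-nearest neighbor sets for all $r$ simultaneously. In particular, the ratio $\beta/\alpha$, which diverges in~\cite{LWLX18}, tends to $1$ at every scale $r\gg\delta$. When $n\ge C\log m$ and $m\ge C\log n$, the smallest achievable $\delta$ has the following order.
\begin{center}
\begin{tabular}{llll}
\toprule
Neighbors of & Optimal $\delta$ & Algorithm & Lower bound\\
\midrule
agents, $d\ge2$ & $(\log n/m)^{1/2}$ & Theorem~\ref{thm:main} & Theorem~\ref{thm:lower}(a)\\
agents, $d=1$, $n/\log n\ge m^{2/3}$ & $(\log n/m)^{1/3}$ & Theorem~\ref{thm:line} & Theorem~\ref{thm:lower}(b)\\
alternatives, $d\ge1$ & $(\log m/n)^{1/2}$ & Theorem~\ref{thm:alt} & Theorem~\ref{thm:lower}(c)\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds for agents hold even if the positions of all alternatives are revealed. For $d\ge2$, hiding those positions therefore costs only a constant factor. This remains true with only $C\log m$ agents, when each single alternative can be located only very roughly.

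\myparab{Additional remarks}

\mypara{The gap for Global-kNN.} We also settle the open problem for the original algorithm (Theorem~\ref{thm:global}). The quadratic gap is real on the line and disappears for every $d\ge2$.

\mypara{Agents versus alternatives.} Liu et al.\ argue that similar agents are harder to find than similar alternatives. In terms of the rates above this is true only for $d=1$, and the cause is the two ends of the interval.

\section{Preliminaries}
\myparab{Our model.} Let $\Omega=[0,w]^d$ and $n,m\ge3$. The points $x_i\sim\cD_X$ and $y_j\sim\cD_Y$ are independent. Both distributions are unknown and \emph{near uniform}: they have densities on $\Omega$ with values in $[1/\kappa,\kappa]$. No smoothness is assumed. The utility is $u(x,y)=e^{-\|x-y\|}$, where $\|\cdot\|$ is the Euclidean norm.

\mypara{Rankings.} Agent $i$ reports a Plackett-Luce ranking $R_i$ with weights $u(x_i,y_j)$. We use the standard description by exponential clocks. Given all positions, let $T_{ij}$ be independent exponential variables with rates $u(x_i,y_j)$. Then $R_i$ lists the alternatives by increasing $T_{ij}$.

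\mypara{Conventions.} The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d,w,\kappa$, which are fixed and known to the algorithm. Running time counts operations on real numbers, including $\exp$ and square roots. We write $\avg$ for an arithmetic mean and $\dir(x,y)=(x-y)/\|x-y\|$.

\myparab{Our problem.} A table $\hat d$ is \emph{$\delta$-accurate for agents} if
\[
\big|\hat d(i,j)-\|x_i-x_j\|\big|\le\delta\qquad\text{for all } i\ne j .
\]
Then $\{x_j:\hat d(i,j)\le r\}$ is an $(r-\delta,r+\delta)$-nearest neighbor set for every $i$ and $r\ge0$. Conversely, given such sets for all $r$, the infimum of the radii at which $x_j$ is included is a $\delta$-accurate estimate. So the two tasks are equivalent. Accuracy for alternatives is defined in the same way.

\myparab{Two geometric facts.} We use the following repeatedly.
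\begin{itemize}
\item[(G1)] If $x,x'\in\Omega$ and $\|x-y\|-\|x'-y\|$ is constant over $y\in\Omega$, then $x=x'$. (Evaluate at $y=x$ and at $y=x'$.)
\item[(G2)] Let $x\in\Omega$, with $0<x<w$ if $d=1$. The vectors $\dir(x,y)$, for $y\ne x$ in the interior of $\Omega$, lie in no affine hyperplane. (For $d\ge2$ they fill an open subset of the sphere. For $d=1$ both signs occur.)
\end{itemize}

\subsection{The prior algorithm}
Split the alternatives into $\lfloor m/2\rfloor$ disjoint pairs. Let $F_{i,k}$ be the fraction of these pairs on which $R_i$ and $R_k$ agree, and let
\[
D(x_i,x_j)=\avg_{k\ne i,j}|F_{i,k}-F_{j,k}| .
\]
Global-kNN returns $\{x_j:D(x_i,x_j)\le\epsilon\}$. (In~\cite{LWLX18}, $D$ is displayed as a sum and analyzed as an average.)

\section{Limits of Global-kNN and of all other algorithms}
We begin with the resolution of the prior algorithm. The proof is in Appendix~\ref{a:global}.

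\begin{theorem}\label{thm:global}
Allow the constants to depend on $\cD_X$ and $\cD_Y$. There are $c_1,c_2>0$ such that for every $\epsilon\in(0,1)$, with probability at least $1-Cn^2e^{-cm\epsilon^2}-Ce^{-cn}$:
\begin{itemize}
\item[(a)] If $d\ge2$, Global-kNN returns a $(c_1\epsilon,c_2\epsilon)$-nearest neighbor set for every agent.
\item[(b)] If $d=1$, it declares any two agents in $[0,c_1\sqrt\epsilon]$ to be neighbors, but no two agents in $[w/4,3w/4]$ that are more than $c_2\epsilon$ apart.
\end{itemize}
\end{theorem}

\myparab{Interpreting the result.} On the line, moving an agent rescales all weights on its right by a common factor, and rankings are blind to common factors. Near the left endpoint, only the few alternatives on the agent's left can reveal the move. Part (b) of the next theorem shows that every algorithm suffers from this.

\begin{theorem}\label{thm:lower}
Let $\cD_X,\cD_Y$ be uniform and let $\delta\le c$. Any algorithm is $\delta$-accurate with probability at most $1/2$
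\begin{itemize}
\item[(a)] for agents, if $n\ge C$ and $m\delta^2\le c\log n$;
\item[(b)] for agents, if $d=1$, $n\ge C\delta^{-2}$ and $m\delta^3\le c\log n$;
\item[(c)] for alternatives, if $m\ge C$ and $n\delta^2\le c\log m$.
\end{itemize}
\end{theorem}
\begin{proof}
Reveal $x_1$ and all $y_j$. After a reflection, the first coordinate of $x_1$ is at least $w/2$. We shall choose a vector $v$ and disjoint sets $U,U+v\subset\Omega$ such that $\|x_1-x\|-\|x_1-x-v\|>2\delta$ for $x\in U$. For $i\ge2$, reveal $x_i$ if it lies outside $U\cup(U+v)$. Otherwise reveal only the pair $\{x,x+v\}$, $x\in U$, that contains it. The hidden choices are independent fair bits, and a $\delta$-accurate table determines all of them.

For any $s\in\R$, put $\Delta_j=\|x-y_j\|-\|x+v-y_j\|-s$. Multiplying all rates of the agent at $x+v$ by $e^{-s}$ does not change the law of its ranking. By data processing from the clocks, the Kullback-Leibler divergence between the rankings at $x$ and at $x+v$ is at most
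\[
\sum_j(e^{\Delta_j}-1-\Delta_j)\le\sum_j\Delta_j^2,\qquad\text{provided all }|\Delta_j|\le1 .
\]
Suppose that this is at most $\frac14\log n$ for all $x\in U$. The Bretagnolle-Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$~\cite[Lemma 2.6]{Tsy} shows that the best guess of a bit errs with probability at least $n^{-1/4}/4$. Given the revealed data, the pairs (bit, ranking) are independent across agents. Averaging over the agents' positions, the success probability is at most
\begin{equation}\label{eq:lb}
\big(1-\tfrac12\cD_X(U)\,n^{-1/4}\big)^{n-1}.
\end{equation}

(a) Let $\lambda=9\sqrt d\,\delta$, $v=(\lambda,0,\dots,0)$ and $s=0$. Let $U$ consist of the points whose first coordinate lies in $[2k\lambda,(2k+1)\lambda)$ for some integer $0\le k<\lfloor w/(8\lambda)\rfloor$. Between $x$ and $x+v$ the distance to $x_1$ decreases at rate at least $1/(4\sqrt d)$, so it drops by more than $2\delta$. Also $\cD_X(U)\ge1/16$ and $\sum_j\Delta_j^2\le m\lambda^2\le\frac14\log n$. Thus \eqref{eq:lb} is at most $1/2$.

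(b) Let $U=[0,3\delta)$ and $v=s=3\delta$. Then $|\Delta_j|\le6\delta$, and $\Delta_j=0$ when $y_j\ge6\delta$. By Markov's inequality, with probability at least $3/4$ at most $24m\delta/w$ alternatives lie in $[0,6\delta]$. In that case $\sum_j\Delta_j^2\le Cm\delta^3\le\frac14\log n$. Since $\cD_X(U)\ge cn^{-1/2}$, the success probability is at most $1/4+e^{-cn^{1/4}}\le1/2$.

(c) Reveal all agents and all clocks. The vectors $(T_{ij})_{i\le n}$ are then independent across alternatives, and the proof of (a) applies with the roles exchanged.
\end{proof}

\section{Nearest-neighbor with calibrated anchors}\label{sec:main}
This section proves our main result. We call the algorithm Calibrated-kNN.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and let $\cD_X,\cD_Y$ be near uniform. Given $\delta\in(0,1)$, Calibrated-kNN runs in time polynomial in $n$ and $m$. With probability at least
\[
1-Cn\,e^{-cm\delta^2}-C\delta^{-2}e^{-cn}
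\]
its output is $\delta$-accurate for agents, and so gives an $(r-\delta,r+\delta)$-nearest neighbor set for every agent and every $r$.

For $d=1$ and fixed $\lambda\in(0,w/8]$, the same accuracy holds for all pairs of agents in $[\lambda,w-\lambda]$, with constants that also depend on $\lambda$.
\end{theorem}

Thus $m\ge C\delta^{-2}\log n$ alternatives and $n\ge C\log(2/\delta)$ agents suffice.

\myparab{The algorithm and its intuition.} We first locate all points to a small constant accuracy $\eta$. We then collect the alternatives near a few fixed sites into clusters. An agent's average response to a cluster has noise of order $m^{-1/2}$. Its expectation depends on the agent, on the cluster's mean, and on the cluster's higher moments. A rigidity argument lets us solve for the first two. The higher moments are estimated almost without bias from products of responses of a few anchor agents. This requires the anchors' own positions, so we iterate, and the iteration contracts.

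We estimate the distance between one fixed pair of \emph{targets} and repeat for every pair. If some step cannot be carried out, the estimate is $0$.

\myparab{Step 1: From rankings to independent bits.} Using indices only, split the agents into nearly equal parts $I_1,I_2$ and the alternatives into nearly equal parts $J_0,J_1,J_2$, with the targets in $I_2$. The \emph{pivot} of agent $i$ is the member of $J_0$ that has median rank within $J_0$. Write its clock as $e^{-b_i}$ and call $b_i$ the \emph{offset}. For $j\notin J_0$, let $B_{ij}=1$ if $j$ is ranked after the pivot, and $B_{ij}=0$ otherwise. Given all positions and offsets, the $B_{ij}$ are independent, and with $\theta_i=(x_i,b_i)$,
\begin{equation}\label{eq:bits}
\E B_{ij}=f(\theta_i,y_j):=G(\|x_i-y_j\|+b_i),\qquad G(t)=\exp(-e^{-t}).
\end{equation}
All rates lie in $[e^{-w\sqrt d},1]$. So a clock is below $1/4$ with probability at most $1/4$, and above $2e^{w\sqrt d}$ with probability at most $1/4$. By Hoeffding's inequality, with probability at least $1-Cne^{-cm}$ all $\theta_i$ lie in $\Theta=\Omega\times[-b_0,b_0]$, where $b_0=w\sqrt d+2$. Isometries act on positions and leave offsets unchanged, so they preserve $f$.

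\myparab{Step 2: A coarse map.} Appendix~\ref{a:coarse} proves the following.

\begin{lemma}\label{lem:coarse}
Fix $\eta>0$ and allow the constants to depend on it. A polynomial-time algorithm that reads no bit in $I_2\times J_2$ outputs $\tilde\theta_i\in\Theta$ for $i\in I_2$ and $\tilde y_j\in\Omega$ for $j\in J_2$. With probability at least $1-Cne^{-cm}-Cme^{-cn}$, there is a symmetry $\Psi$ of the cube such that $\|\tilde\theta_i-\Psi\theta_i\|\le\eta$ and $\|\tilde y_j-\Psi y_j\|\le\eta$ for all these $i,j$.
\end{lemma}

\myparab{Step 3: Sites, anchors and batches.} The sites come from the next lemma, proved in Appendix~\ref{a:frame}. Part (iii) is infinitesimal rigidity in the presence of unknown offsets.

\begin{lemma}\label{lem:frame}
There are disjoint finite sets $P_X,P_Y\subset\Omega$, each affinely spanning $\R^d$, such that:
\begin{itemize}
\item[(i)] For every $y\in\Omega$, the vectors $\dir(p,y)$, $p\in P_X\setminus\{y\}$, span $\R^d$.
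\item[(ii)] For every $x\in\Omega$ (with $0<x<w$ if $d=1$), the vectors $(\dir(x,q),1)$, $q\in P_Y\setminus\{x\}$, span $\R^{d+1}$.
\item[(iii)] If $\langle\dir(p,q),\xi_p-\zeta_q\rangle+\beta_p=0$ for all $p\in P_X$ and $q\in P_Y$, then $\beta_p=0$, $\xi_p=Wp+v$ and $\zeta_q=Wq+v$ for one skew-symmetric matrix $W$ and one vector $v$.
\end{itemize}
\end{lemma}

From here through Lemma~\ref{lem:batch}, the constants $c,C$ do \emph{not} depend on $\eta$, and $\eta$ is sufficiently small.

With probability at least $1-Ce^{-c_\eta n}-Ce^{-c_\eta m}$, the following holds for each of the finitely many $\Psi$. Every point of $P_X$ is within $\eta$ of a $c_\eta$ fraction of the $\Psi x_i$, $i\in I_2$, and likewise for $P_Y$ and $J_2$. We may then assume that $\Psi$ is the identity in Lemma~\ref{lem:coarse}. By pigeonhole, the algorithm can give each point of $P_X$ an offset in $[-b_0,b_0]$ so that a $c_\eta$ fraction of the $\tilde\theta_i$ lie within $3\eta$ of the resulting parameter. These parameters and the points of $P_Y$ are the \emph{sites}. An agent or alternative is \emph{attached} to a site of its own kind if its coarse estimate is within $3\eta$ of it. Its true parameter is then within $4\eta$.

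We now condition on all positions, all offsets and all bits outside $I_2\times J_2$, and assume that the events above hold. The bits in $I_2\times J_2$ remain independent and satisfy \eqref{eq:bits}.

\mypara{Rows and columns.} To reuse the argument in Section~\ref{sec:alt}, we speak of $N$ \emph{rows} with parameters $\theta_i$ and $M$ \emph{columns} with parameters $\omega_j$, so that $\E B_{ij}=f(\theta_i,\omega_j)$. Here the rows are agents, $\omega_j=y_j$ and $(N,M)=(n,m)$. The rest of this section holds equally when the rows are alternatives and the columns are agents with their offsets.

Let $p_1,\dots,p_S$ be the row sites and $q_1,\dots,q_A$ the column sites. Let $V$ be the space of tuples $(Wq_a+v)_{a\le A}$ with $W$ skew-symmetric, where the formula applies to positions and offset coordinates are $0$. All row parameters are \emph{admissible}, except that for agent rows with $d=1$ we require $x\in[\lambda,w-\lambda]$. We assume that the targets are admissible.

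The gradient of $f$ is $G'\cdot(\dir(x,y),1)$ in $(x,b)$ and $-G'\cdot\dir(x,y)$ in $y$, with $G'>0$. Lemma~\ref{lem:frame} and compactness therefore give $r_0>0$, less than half the distance between $P_X$ and $P_Y$, such that the following linear maps have least singular value at least $c$. Here each $\vt_s$ is within $c$ of $p_s$, and $\vt$ is within $c$ of an admissible parameter.
\begin{itemize}
\item[(R1)] $t\mapsto(\nabla_\omega f(\vt_s,q_a)\cdot t)_{s\le S}$, for each $a$.
\item[(R2)] $\xi\mapsto(\nabla_\theta f(\vt,q_a)\cdot\xi)_a$, over the sites whose position is at least $2r_0$ from that of $\vt$.
\item[(R3)] $(\xi,\mu)\mapsto(\nabla_\theta f(\vt_s,q_a)\cdot\xi_s+\nabla_\omega f(\vt_s,q_a)\cdot\mu_a)_{s,a}$, restricted to $\mu\in V^\perp$.
\end{itemize}
Indeed, (R1) and (R2) come from (i) and (ii). For (R3) at the sites, (iii) shows that a kernel element has $\mu\in V\cap V^\perp=\{0\}$. Affine spanning then gives $W=0$ and $v=0$, so $\xi=0$.

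\mypara{Anchors and batches.} Let $h\ge4$ be an integer to be chosen, and put $K=\lceil\log_2h\rceil$ and $L=\lceil\eta^{-2}\rceil$. Let $\cG_0$ consist of the two targets. Choose further disjoint groups $\cG_1,\dots,\cG_K$ of \emph{anchors}, each containing $L$ rows attached to every row site. In $\cG_1$, mark one \emph{leader} for every row site. A \emph{batch} consists of sets $\cC_1,\dots,\cC_A$, where $\cC_a$ contains $h$ columns attached to $q_a$. Fix a batch.

\mypara{Choice of coordinates.} Let $\bar\omega_a=\avg_{j\in\cC_a}\omega_j$, and let the Euclidean isometry $\Phi$ minimize $\sum_a\|\Phi\bar\omega_a-q_a\|^2$. Comparison with the identity gives $\|\Phi q_a-q_a\|\le C\eta$. By affine spanning, $\Phi$ moves every point of $\Omega$ by at most $C\eta$. The first-order condition is $\sum_a\langle\Phi\bar\omega_a-q_a,W\Phi\bar\omega_a+v\rangle=0$ for all skew-symmetric $W$ and all $v$. Since $\langle z,Wz\rangle=0$ for all $z$, it says that $(\Phi\bar\omega_a-q_a)_a\in V^\perp$.

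For the analysis, apply $\Phi$ to all true parameters. This changes neither the distances nor the law of the bits. With $t_j=\omega_j-q_a$ for $j\in\cC_a$ and $\mu_a=\avg_{j\in\cC_a}t_j$, we obtain
\begin{equation}\label{eq:gauge}
\mu\in V^\perp,\qquad \|t_j\|\le C\eta,\qquad \theta_i\in\cB_i:=\{\vt:\|\vt-\tilde\theta_i\|\le C_1\eta\},
\end{equation}
where $C_1$ is a known constant.

\myparab{Step 4: Calibration.} Let $A_i$ index the column sites whose position is at least $r_0$ from that of $\tilde\theta_i$. For an anchor this is every site. For any $\vt\in\cB_i$, it includes the sites in (R2). For $\vt\in\cB_i$ and $a\in A_i$ define
\[
g_{\vt,a}(t)=f(\vt,q_a+t)-f(\vt,q_a)-\nabla_\omega f(\vt,q_a)\cdot t .
\]
For a power series $g=\sum_\alpha g_\alpha t^\alpha$, put $\|g\|_\rho=\sum_\alpha|g_\alpha|\rho^{|\alpha|}$. The function $f$ is real analytic wherever the two positions differ, and here they are at least $r_0/2$ apart. By compactness and Cauchy's estimates, there is $\rho_0>0$ such that for all $\rho\le\rho_0$ and $\vt,\vt'\in\cB_i$,
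\begin{equation}\label{eq:cauchy}
\|g_{\vt,a}\|_\rho\le C\rho^2,\qquad \|g_{\vt,a}-g_{\vt',a}\|_\rho\le C\rho^2\|\vt-\vt'\| .
\end{equation}
Let $\bar B_{ia}=\avg_{j\in\cC_a}B_{ij}$ and $\nu_a(g)=\avg_{j\in\cC_a}g(t_j)$. Then, exactly,
\begin{equation}\label{eq:mean}
\E\bar B_{ia}=f(\theta_i,q_a)+\nabla_\omega f(\theta_i,q_a)\cdot\mu_a+\nu_a(g_{\theta_i,a}).
\end{equation}
The last term does not shrink as $h$ grows, so it must be estimated. A \emph{candidate} is a family $\vt=(\vt_i)$ with $\vt_i\in\cB_i$ for $i\in\cG_0\cup\dots\cup\cG_K$. We measure its error by
\[
\err(\vt)=\max_{0\le\ell\le K}\ 2^{-\ell}\max_{i\in\cG_\ell}\|\vt_i-\theta_i\| .
\]
The weights keep the growing number of anchors from adding a logarithmic factor. The following key lemma is proved in Appendix~\ref{a:debias}.

\begin{lemma}\label{lem:debias}
There is $\rho\in(0,\rho_0]$, independent of $\eta$, with the following property. For each candidate $\vt$ there are statistics $\hat\nu_a^\vt(g)$, computable in time polynomial in $h$, such that
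\[
|\hat\nu^\vt_a(g)-\nu_a(g)|\le\|g\|_\rho\,\big(\Xi+\Gamma\err(\vt)\big)
\]
simultaneously for all $a$, all $\vt$, and all $g$ with $\|g\|_\rho<\infty$, $g(0)=0$ and $\nabla g(0)=0$. The nonnegative random variables $\Xi,\Gamma$ do not depend on $\vt$ or $g$, and they satisfy $\E\,\Xi\le C/\sqrt h$ and $\E\,\Gamma\le C\eta$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Calibration on one batch (all gradients are taken at $(\vt_i,q_a)$)}\label{alg:cal}
Set $\vt_i=\tilde\theta_i$ for all $i\in\cG_0\cup\dots\cup\cG_K$\;
\For{$K$ rounds}{
Set $\Delta_{ia}=\bar B_{ia}-f(\vt_i,q_a)-\hat\nu^\vt_a(g_{\vt_i,a})$ for all $i$ and $a\in A_i$\;
Fit $\Delta_{ia}\approx\nabla_\theta f\cdot\xi_i+\nabla_\omega f\cdot\hat\mu_a$ by least squares over the leaders $i$ and all $a$, subject to $\hat\mu\in V^\perp$, and keep only $\hat\mu$\;
For each $i$, fit $\Delta_{ia}-\nabla_\omega f\cdot\hat\mu_a\approx\nabla_\theta f\cdot\xi_i$ by least squares over $a\in A_i$\;
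Replace every $\vt_i$ by the projection of $\vt_i+\xi_i$ onto $\cB_i$\;
}
Return the distance between the positions of the two $\vt_i$, $i\in\cG_0$\;
\end{algorithm}

\begin{lemma}\label{lem:batch}
If $\eta$ is a small enough constant, Algorithm~\ref{alg:cal} has error at most $C\eta^{-2}/\sqrt h$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Let $\sigma_i=\max_{a\in A_i}|\bar B_{ia}-\E\bar B_{ia}|$ and $\Sigma=\sum_\ell2^{-\ell}\sum_{i\in\cG_\ell}\sigma_i$. Then $\E\Sigma\le C\eta^{-2}/\sqrt h$. In any round, write
\[
\Delta_{ia}=\nabla_\theta f(\vt_i,q_a)\cdot(\theta_i-\vt_i)+\nabla_\omega f(\vt_i,q_a)\cdot\mu_a+E_{ia}.
\]
By \eqref{eq:mean}, $E_{ia}$ is the sum of five terms:
\begin{itemize}
\item the noise $\bar B_{ia}-\E\bar B_{ia}$;
\item the estimation error $(\nu_a-\hat\nu_a^\vt)(g_{\vt_i,a})$;
\item the remainder of the first-order expansion of $f(\theta_i,q_a)$ about $\vt_i$;
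\item $(\nabla_\omega f(\theta_i,q_a)-\nabla_\omega f(\vt_i,q_a))\cdot\mu_a$;
\item $\nu_a(g_{\theta_i,a}-g_{\vt_i,a})$.
\end{itemize}
Each of the last three is at most $C\eta\|\vt_i-\theta_i\|$ in absolute value, by \eqref{eq:gauge} and \eqref{eq:cauchy}. With Lemma~\ref{lem:debias},
\[
|E_{ia}|\le\sigma_i+C\big(\Xi+\Gamma\err(\vt)\big)+C\eta\|\vt_i-\theta_i\| .
\]
Hence $2^{-\ell}|E_{ia}|\le C\mathcal E$ for $i\in\cG_\ell$, where $\mathcal E=\Sigma+\Xi+(\Gamma+\eta)\err(\vt)$.

The leaders lie in $\cG_1$ and $\mu\in V^\perp$, so (R3) gives $\|\hat\mu-\mu\|\le C\mathcal E$. Then (R2) gives $\|\vt_i+\xi_i-\theta_i\|\le C2^\ell\mathcal E$ for $i\in\cG_\ell$. Projection onto $\cB_i$ does not increase the distance to $\theta_i\in\cB_i$. So the next candidate $\vt^+$ satisfies
\[
\err(\vt^+)\le C(\Gamma+\eta)\err(\vt)+C(\Sigma+\Xi).
\]
By Markov's inequality, with probability at least $3/4$ both $\Gamma\le C\eta$ and $\Sigma+\Xi\le C\eta^{-2}/\sqrt h$. For small $\eta$, the coefficient of $\err(\vt)$ is then at most $1/2$ and the initial error is at most $1$. After $K$ rounds, $\err(\vt)\le2^{-K}+C\eta^{-2}/\sqrt h$. The targets have weight $1$ in $\err$, and the lemma follows.
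\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eta$ as in Lemma~\ref{lem:batch} and absorb it into the constants. Take $h=\lceil C\delta^{-2}\rceil$, so that the error in that lemma is at most $\delta$. Calibrated-kNN first discards columns, if necessary, so that $M\le\lceil N\delta^{-2}\rceil$. For each pair of targets it performs Steps 1--3, runs Algorithm~\ref{alg:cal} on $R=\lfloor cM/h\rfloor$ disjoint batches, and returns the median. Algorithm~\ref{alg:cal} is run only when $h\le M$, so the total time is polynomial.

We show that the failure probability is at most
\begin{equation}\label{eq:fail}
CNe^{-cM\delta^2}+C\delta^{-2}e^{-cN}.
\end{equation}
For suitable constants this exceeds $1$ when $R=0$ or $N\le C\log(2/\delta)$, so we exclude those cases. Then the events of Steps 1--3 supply enough anchors and batches, and they fail with probability at most $CNe^{-cM}+CMe^{-cN}$. Different batches use disjoint bits. By Hoeffding's inequality, the median errs by more than $\delta$ with probability at most $e^{-R/8}\le Ce^{-cM\delta^2}$.

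Summing over the pairs gives $CN^3e^{-cM\delta^2}+CN^3\delta^{-2}e^{-cN}$. If columns were discarded, then $M\delta^2\ge N$ and the second term absorbs the first. Now apply $\min(1,t)\le t^{1/3}$ to the first term and $N^3e^{-cN}\le Ce^{-cN/2}$ to the second. This proves \eqref{eq:fail}.
\end{proof}

\section{Nearest-neighbor for alternatives, and for agents on the line}\label{sec:alt}
For alternatives, Liu et al.\ obtain $(c_1\epsilon,c_2\sqrt\epsilon)$-nearest neighbor sets when $d=1$ and both distributions are uniform~\cite[Proposition 5.1]{LWLX18}. Transposing our algorithm removes the gap and both restrictions.

\begin{theorem}\label{thm:alt}
Let $d\ge1$, let $\cD_X,\cD_Y$ be near uniform, and let $\delta\in(0,1)$. A polynomial-time algorithm is $\delta$-accurate for alternatives with probability at least $1-Cme^{-cn\delta^2}-C\delta^{-2}e^{-cm}$.
\end{theorem}
\begin{proof}
Place the two target alternatives in $J_2$. The bits, the coarse map and the sites are constructed as before. Now take the alternatives as rows and the agents as columns, so that $(N,M)=(m,n)$. Property (R2) follows from Lemma~\ref{lem:frame}(i), which holds on all of $\Omega$. Property (R1) uses Lemma~\ref{lem:frame}(ii) only at the points of $P_X$, which for $d=1$ are $w/4$ and $3w/4$. Property (R3) is symmetric. The failure probability is therefore \eqref{eq:fail}.
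\end{proof}

\myparab{The ends of the line.} Once the alternatives are located, an agent can be placed at the point that it likes best. This attains the cube-root rate of Theorem~\ref{thm:lower}(b).

\begin{theorem}\label{thm:line}
Let $d=1$, let $\cD_X,\cD_Y$ be near uniform, and let $\delta\in(0,1)$. A polynomial-time algorithm is $\delta$-accurate for all agents with probability at least $1-Cn(e^{-cm\delta^3}+e^{-cn\delta^2})$.
\end{theorem}
\begin{proof}
We may assume $n\delta^2\ge C$. We may also discard alternatives so that $m\le\lceil n/\delta\rceil\le2n^2$, because $m\delta^3\ge n\delta^2$ holds afterwards if any are discarded. Let $\epsilon=c\delta$ and fix two target agents.

\mypara{Locating the alternatives.} Apply Theorem~\ref{thm:alt} with accuracy $\epsilon$ to the rankings of the other $n-2$ agents. By Chernoff's bound, except with probability $C\epsilon^{-1}e^{-cm\epsilon}$, every interval of length $\epsilon$ in $[0,w]$ contains at least $cm\epsilon$ alternatives outside $J_0$. A pair with the largest estimated distance is then at least $w-4\epsilon$ apart. So either member $j^*$ of that pair is within $4\epsilon$ of an endpoint. Put $\hat y_j=\hat d(j^*,j)$ and $\hat y_{j^*}=0$. After a reflection, $|\hat y_j-y_j|\le5\epsilon$ for all $j$.

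\mypara{Locating a target $i$.} For $t\in\epsilon\mathbb Z\cap[0,w]$, average $B_{ij}$ over the $j\notin J_0$ with $|\hat y_j-t|\le6\epsilon$. There are at least $cm\epsilon$ such $j$, and all satisfy $|y_j-t|\le11\epsilon$. Given the positions, this set is independent of the clocks of $i$. By \eqref{eq:bits} and Hoeffding's inequality, except with probability $C\epsilon^{-1}e^{-cm\epsilon^3}$, we have $|b_i|\le b_0$ and every average is within $C\epsilon$ of $G(|x_i-t|+b_i)$. Since $G'\ge c$ on the relevant range, the $t$ with the smallest average is within $C\epsilon\le\delta/2$ of $x_i$.

Return the distance between the two minimizers. Over all pairs, the failure probability is at most $Cn^4(e^{-cm\delta^3}+e^{-cn\delta^2})$. The inequality $\min(1,t)\le t^{1/4}$ completes the proof.
\end{proof}

The resulting accuracy is $\delta=C(\log n/m)^{1/3}+C(\log n/n)^{1/2}$. The first term dominates when $n/\log n\ge m^{2/3}$.

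\section{Additional related work}\label{sec:related}
\myparab{Preference completion.} Katz-Samuels and Scott~\cite{KS} analyze neighbor methods for nonparametric preference completion. Oh, Thekumparampil and Xu~\cite{OTX} and Fan, Kwon and Zhu~\cite{FKZ} estimate score matrices of exactly or approximately low rank from comparisons. These works recover preferences or scores, rather than latent distances.

\myparab{Unfolding.} Arias-Castro, Berenfeld and Kane~\cite{ABK} study uniqueness for noiseless ordinal unfolding. Chen, Ying and Zhang~\cite{CYZ} bound the average position error from binary responses. The closest result on a related model is by Chen, Chen and Zhang~\cite{CCZ}. They recover all positions uniformly when the mean response is a known function of a common drift minus the \emph{squared} distance. Their method relies on the signal matrix having rank at most $d+2$. The matrix of unsquared distances in \eqref{eq:bits} has no such rank bound, and each of our agents has its own offset.

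\myparab{Latent geometry of graphs.} Giraud, Issartel and Verzelen~\cite{GIV} obtain the optimal rate $\sqrt{\log n/n}$ for one-dimensional localization from pairwise affinities. Huang, Jiradilok and Mossel~\cite{HJM} recover distances in random geometric graphs to additive error $n^{-2/(d+5)}$, up to logarithms, in the harder setting of an unknown manifold. They too refine from clusters of constant radius, and their multiplicative distance proxy is a graph analogue of Theorem~\ref{thm:global}(a).

\myparab{Incidental parameters.} The bias caused by many poorly located alternatives is an instance of the incidental parameter problem. Corrections of high or infinite order are developed by Dhaene and Weidner~\cite{DW}, Bonhomme, Jochmans and Weidner~\cite{BJW}, and Beyhum, Dhaene, Pakel and Weidner~\cite{BDPW}. Lemma~\ref{lem:debias} is in this spirit. It builds on the classical device of estimating Taylor terms by products of independent unbiased estimates, adapted to groups with different and unknown response functions.

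\myparab{Other borrowed tools.} Using other agents as anchors is due to Liu et al.~\cite{LWLX18,LWLX19}. Appendix~\ref{a:global} views Kendall's correlation as an inner product, as Jiao and Vert do~\cite{JV}. Appendix~\ref{a:coarse} uses the exhaustive sampling of Arora, Karger and Karpinski~\cite{AKK}. Infinitesimal rigidity~\cite{AR} and boosting by medians are standard.

\section{Concluding remarks}
We showed that Plackett-Luce rankings determine latent distances, and hence neighbor sets of every radius, up to a small additive error. In the ranges stated in the introduction, this error is optimal up to a constant factor for agents and for alternatives, in every fixed dimension.

\myparab{Generalization.} Two ranges remain open. We do not know the optimal accuracy for agents when $n$ is much smaller than $\log m$, or for alternatives in the transposed case. On the line, we do not know the optimal accuracy near the endpoints when $n$ is much smaller than $m^{2/3}$.

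\myparab{Limitation.} Calibrated-kNN needs to know $u$, $d$, $w$ and $\kappa$, whereas Global-kNN does not. Several constants, including the exponent of the running time, come from compactness arguments and may be very large. We treat full rankings only and report no experiments.

\appendix
\section{Missing analysis for Global-kNN}\label{a:global}
\begin{proof}[Proof of Theorem~\ref{thm:global}]
Define $\phi_x\in L^2(\cD_Y\otimes\cD_Y)$ by
\[
\phi_x(y,y')=2\Pr[x\text{ ranks }y\text{ before }y']-1=\tanh\frac{\|x-y'\|-\|x-y\|}2 .
\]
Given the agents, $F_{i,k}$ is an average of $\lfloor m/2\rfloor$ independent bits with mean $\frac12+\frac12\langle\phi_{x_i},\phi_{x_k}\rangle$. With probability at least $1-Cn^2e^{-cm\epsilon^2}$, every $D(x_i,x_j)$ is therefore within $\epsilon/2$ of
\[
D^*_{ij}=\tfrac12\avg_{k\ne i,j}|\langle\phi_{x_i}-\phi_{x_j},\phi_{x_k}\rangle| .
\]

\mypara{Upper bounds.} Pointwise, $|\phi_x|\le1$ and $|\phi_x-\phi_{x'}|\le\|x-x'\|$. So $D^*_{ij}\le\frac12\|x_i-x_j\|$. If $d=1$ and $x,x'\le s$, then $\phi_x(y,y')=\phi_{x'}(y,y')$ unless $\min(y,y')\le s$. So $D^*_{ij}\le\kappa s^2$ for $x_i,x_j\le s$.

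\mypara{Lower bound.} Let $\Omega'=\Omega$ if $d\ge2$, and $\Omega'=[w/4,3w/4]$ if $d=1$. It remains to show that $D^*_{ij}\ge c\|x_i-x_j\|$ for agents in $\Omega'$. The derivative $\partial_v\phi_x(y,y')$ is a bounded positive multiple of $\langle v,\dir(x,y')-\dir(x,y)\rangle$. By dominated convergence, it is continuous in $(x,v)$ as an element of $L^2$. Hence
\[
\mathcal H=\Big\{\int_0^1\partial_v\phi_{x+t(x'-x)}\,dt\ :\ x,x'\in\Omega',\ \|v\|=1,\ x'-x=\|x'-x\|v\Big\}
\]
is compact. It consists of the quotients $(\phi_{x'}-\phi_x)/\|x'-x\|$, which are nonzero by (G1), and the derivatives $\partial_v\phi_x$, which are nonzero by (G2). It lies in the closed span of $\{\phi_z:z\in\Omega\}$; for derivatives at boundary points this follows by continuity.

For $\psi\in\mathcal H$, the continuous function $z\mapsto\langle\psi,\phi_z\rangle$ is thus not identically zero. By compactness, $\int|\langle\psi,\phi_z\rangle|\,d\cD_X(z)\ge c$ uniformly on $\mathcal H$. Hoeffding's inequality on a finite net of $\mathcal H$ gives, with probability at least $1-Ce^{-cn}$, that $\avg_{k\le n}|\langle\psi,\phi_{x_k}\rangle|\ge c/2$ for all $\psi\in\mathcal H$. Omitting $k=i,j$ changes this average by $O(1/n)$, and we may assume $n\ge C$. Taking $\psi$ to be the quotient for $x_i,x_j$ proves the claim.
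\end{proof}

\section{Missing proofs for Calibrated-kNN}
\subsection{Proof of Lemma~\ref{lem:coarse}}\label{a:coarse}
We first show that a good fit to $f$ forces a good map. Let $W_1$ denote the Wasserstein distance.

\begin{lemma}\label{lem:stab}
For every $\eta'>0$ there is $\gamma_0>0$ with the following property. Let $\pi$ be a law of $(\theta,\tilde\theta)\in\Theta^2$, where $\theta=(x,b)$, and let $\pi'$ be a law of $(y,\tilde y)\in\Omega^2$. Suppose that the laws of $x$ and $y$ are within $\gamma_0$ in $W_1$ of near-uniform laws, and that
\[
\iint\big(f(\theta,y)-f(\tilde\theta,\tilde y)\big)^2d\pi\,d\pi'\le\gamma_0 .
\]
Then $\int\|\tilde\theta-\Psi\theta\|\,d\pi+\int\|\tilde y-\Psi y\|\,d\pi'\le\eta'$ for some symmetry $\Psi$ of $\Omega$.
\end{lemma}
\begin{proof}
Otherwise, take counterexamples with $\gamma_0\to0$ and pass to weak limits $\pi,\pi'$. The laws of $x$ and $y$ have full support, so the compact supports of $\pi$ and $\pi'$ project onto $\Omega$. Since $G$ is injective, on the product of the supports we have
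\begin{equation}\label{eq:same}
\|x-y\|+b=\|\tilde x-\tilde y\|+\tilde b .
\end{equation}
Take $(y,\tilde y)$ and $(y',\tilde y')$ in the support of $\pi'$, and a point in the support of $\pi$ with $x=y$. Subtracting the two instances of \eqref{eq:same} gives
\[
\|y-y'\|=\|\tilde x-\tilde y'\|-\|\tilde x-\tilde y\|\le\|\tilde y-\tilde y'\| .
\]
Choose one partner $\tilde y=\Psi y$ for each $y$. A map of a compact metric space into itself that decreases no distance is a surjective isometry~\cite[Theorems 1.6.14 and 1.6.15]{BBI}. So $\Psi$ is a symmetry of the cube. Any other partner of $y$ equals $\Psi y'$ for some $y'$, and the last display forces $y'=y$. Thus $\tilde y=\Psi y$ on the support.

Now \eqref{eq:same} says that $\|x-y\|-\|\Psi^{-1}\tilde x-y\|=\tilde b-b$ for all $y\in\Omega$. By (G1), $\tilde\theta=\Psi\theta$ on the support of $\pi$. The two integrals in the conclusion vanish in the limit. They are weakly continuous, which is a contradiction.
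\end{proof}

\mypara{Choice of constants.} Let $g_0>0$ be the minimum of $G'$ on $[-b_0,b_0+w\sqrt d]$. By (G1) and compactness, there is $\tau>0$ such that
\begin{equation}\label{eq:sep}
\frac1\kappa\int_\Omega\big(f(\theta,y)-f(\theta',y)\big)^2dy\ge\tau,\qquad
\frac{g_0^2}\kappa\int_\Omega\big(\|x-y\|-\|x-y'\|\big)^2dx\ge\tau
\end{equation}
whenever $\|\theta-\theta'\|\ge\eta$ and $\|y-y'\|\ge\eta$, respectively. Choose $\eta'$ small compared with $\tau$. Take $\gamma_0$ from Lemma~\ref{lem:stab}, and choose $\gamma$ small compared with $\min(\gamma_0,\eta')$. The \emph{labels} are the points of fixed finite $\gamma$-nets of $\Theta$ and $\Omega$. Below, $O(\cdot)$ hides only absolute constants; note that $f$ is bounded and Lipschitz with absolute constants.

We may assume $n,m\ge C$. By Hoeffding's inequality on a fine partition of $\Omega$, the empirical position laws of $I_1$ and $J_1$ are within $\gamma$ of $\cD_X$ and $\cD_Y$ in $W_1$, except with probability $Ce^{-cn}+Ce^{-cm}$. Condition on positions and offsets for which this holds and all $\theta_i\in\Theta$.

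\mypara{Fitting $I_1\times J_1$.} The loss of a labeling is $\avg_{I_1\times J_1}(B_{ij}-f(\tilde\theta_i,\tilde y_j))^2$. For a constant $s$, enumerate all $s$-tuples of agents in $I_1$ and all their labelings. For each, give every alternative in $J_1$ its best label against the tuple. Then give every agent in $I_1$ its best label against all of $J_1$. Keep the labeling of least loss. This takes polynomial time.

The loss found is within $\gamma$ of the optimum. To see this, draw the tuple uniformly with replacement and give it its labels from an optimal labeling. For each alternative and each of its $k$ possible labels, the average loss over the tuple differs from the average over $I_1$ by at most $s^{-1/2}$ in expectation. So the labels chosen for the alternatives lose at most $2k/\sqrt s\le\gamma$ in expectation, for large $s$. Some tuple achieves this bound, and relabeling the agents can only lower the loss.

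There are at most $C^{n+m}$ labelings. Except with probability $C^{n+m}e^{-cnm}\le e^{-cnm/2}$, every loss is within $\gamma$ of its expectation. That expectation is a fixed number plus $\avg(f(\theta_i,y_j)-f(\tilde\theta_i,\tilde y_j))^2$. The latter average is $O(\gamma^2)$ for the rounded truth, so it is $O(\gamma)$ for our labeling. Apply Lemma~\ref{lem:stab} to the empirical laws, and apply the resulting $\Psi$ to the true parameters. The labels in $I_1$ and $J_1$ now have average error at most $\eta'$.

\mypara{Extending to $I_2$ and $J_2$.} For $i\in I_2$, let $\tilde\theta_i$ be the label $\vt$ that minimizes $\avg_{j\in J_1}(B_{ij}-f(\vt,\tilde y_j))^2$. These bits have not been used. Except with probability $Cne^{-cm}$, all these objectives are within $\gamma$ of their expectations. Up to a term independent of $\vt$, each then equals
\[
\int\big(f(\theta_i,y)-f(\vt,y)\big)^2d\cD_Y(y)+O(\eta').
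\]
The integral is $O(\gamma^2)$ for the label nearest to $\theta_i$. By \eqref{eq:sep}, it is at least $\tau$ for every label at distance $\eta$ or more. Hence $\|\tilde\theta_i-\theta_i\|\le\eta$.

For $j\in J_2$, minimize $\avg_{i\in I_1}(B_{ij}-f(\tilde\theta_i,y))^2$ over labels $y$. Except with probability $Cme^{-cn}$, and up to a term independent of $y$, every such objective equals $\avg_{i\in I_1}(f(\theta_i,y_j)-f(\theta_i,y))^2+O(\eta')$. This is $O(\eta')$ for the nearest label. For every label it is at least
\[
g_0^2\int\big(\|x-y_j\|-\|x-y\|\big)^2d\cD_X(x)-O(\eta').
\]
By \eqref{eq:sep}, the minimizer is within $\eta$ of $y_j$. \qed

\subsection{Proof of Lemma~\ref{lem:frame}}\label{a:frame}
\mypara{Case 1: $d=1$.} Take $P_X=\{w/4,3w/4\}$ and $P_Y=\{0,w/2,w\}$. Parts (i) and (ii) are clear. In (iii), the equations at $w/4$ give $\zeta_{w/2}=\zeta_w$, and those at $3w/4$ give $\zeta_0=\zeta_{w/2}$. Each $p$ has sites on both sides, so $\beta_p=0$ and $\xi_p=\zeta_0$.

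\mypara{Case 2: $d\ge2$.} By (G2), each $x\in\Omega$ has $d+1$ interior points $q\ne x$ for which the vectors $(\dir(x,q),1)$ are independent. The same points work in a neighborhood of $x$. Compactness gives a finite set $P_Y$ of interior points that satisfies (ii), and we enlarge it to span affinely. In the same way we obtain an affinely spanning finite set $P_X$, disjoint from $P_Y$, that satisfies (i). We shall add points to $P_X$ to get (iii).

For $x\in\Omega\setminus P_Y$, let $V_x$ be the linear space of those $\zeta=(\zeta_q)_{q\in P_Y}$ for which the system
\begin{equation}\label{eq:flex}
\langle\dir(x,q),\xi-\zeta_q\rangle+\beta=0\qquad(q\in P_Y)
\end{equation}
has a solution $(\xi,\beta)$. By (ii), the solution is unique.

Suppose that $\zeta$ lies in every $V_x$, and fix $q\in P_Y$. By (ii) at $x=q$, some $d+1$ of the equations with $q'\ne q$ form an invertible system for $x$ near $q$. So $(\xi,\beta)$ has a limit $(\xi^*,\beta^*)$ as $x\to q$. Approaching along $x=q+tz$, with $\|z\|=1$ and $t\downarrow0$, the equation for $q$ gives $\langle z,\xi^*-\zeta_q\rangle+\beta^*=0$. This holds for every unit $z$, so $\beta^*=0$ and $\xi^*=\zeta_q$. The other equations become
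\[
\langle q-q',\zeta_q-\zeta_{q'}\rangle=0\qquad\text{for all }q,q'\in P_Y .
\]
Translate so that $0\in P_Y$, and subtract $\zeta_0$ from every $\zeta_q$. Then $\langle q,\zeta_{q'}\rangle+\langle q',\zeta_q\rangle=0$ for all $q,q'$. Define $W$ by $Wq'=\zeta_{q'}$ on a basis contained in $P_Y$. The identity shows first that $W$ is skew-symmetric, and then that $\zeta_q=Wq$ for all $q$. In the original coordinates, $\zeta_q=Wq+v$.

The spaces $V_x$ lie in a finite-dimensional space, so finitely many of them already have the same intersection. Add the corresponding points $x$ to $P_X$. Every solution in (iii) now has $\zeta_q=Wq+v$. Since $(Wp+v,0)$ solves \eqref{eq:flex} at $x=p$, uniqueness gives $\xi_p=Wp+v$ and $\beta_p=0$. \qed

\subsection{Proof of Lemma~\ref{lem:debias}}\label{a:debias}
It suffices to treat one site $q=q_a$ and then add up the resulting $\Xi$ and $\Gamma$ over $a$. Averages over $j$ run over $\cC_a$, and $e$ indexes the coordinates of $t$. On tensors, $\|\cdot\|_1$ and $\|\cdot\|$ are the entrywise $\ell_1$ and $\ell_2$ norms.

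\myparab{One measurement per group.} For $1\le\ell\le K$ and $i\in\cG_\ell$, let
\[
H_\ell=\avg_{i\in\cG_\ell}\nabla_\omega f(\vt_i,q)\nabla_\omega f(\vt_i,q)^\top,\qquad v_i=H_\ell^{-1}\nabla_\omega f(\vt_i,q).
\]
The group splits into $L$ sets with one row per site, so (R1) gives $H_\ell\succeq cI$. Define
\[
Z^\vt_{\ell j}=\avg_{i\in\cG_\ell}v_i\big(B_{ij}-f(\vt_i,q)\big),\qquad
z^\vt_\ell(t)=t+\avg_{i\in\cG_\ell}v_i\,g_{\vt_i,a}(t).
\]
The true family $\theta$ is a candidate, by \eqref{eq:gauge}. The vectors $Z^\theta_{\ell j}$ are independent over $(\ell,j)$, with means $z^\theta_\ell(t_j)$ and total variances at most $C/L$.

By \eqref{eq:cauchy}, $\|z^\vt_{\ell,e}-t_e\|_\rho\le C\rho^2$. Fix $\rho$ so that this is at most $\rho/2$. The choice does not depend on $\eta$, and constants may depend on $\rho$ from now on. For small $\eta$ we have $\|t_j\|\le\rho$ and
\begin{equation}\label{eq:small}
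\|z^\theta_\ell(t_j)\|\le C\eta,\qquad \E\|Z^\theta_{\ell j}\|^2\le C\eta^2 .
\end{equation}
Put $\epsilon_\ell=\max_{i\in\cG_\ell}\|\vt_i-\theta_i\|$, so that $\epsilon_\ell\le\min\{C\eta,2^\ell\err(\vt)\}$. The weights $v_i$ are bounded and Lipschitz in the group's parameters. Together with \eqref{eq:cauchy}, this gives
\begin{equation}\label{eq:lip}
\|Z^\vt_{\ell j}-Z^\theta_{\ell j}\|\le C\epsilon_\ell,\qquad \|z^\vt_{\ell,e}-z^\theta_{\ell,e}\|_\rho\le C\epsilon_\ell .
\end{equation}

\myparab{Expanding in different coordinates.} Products of the $Z^\theta_{\ell j}$ are unbiased for products of the $z^\theta_\ell(t_j)$. We therefore expand $g$ in such products. The series with finite $\|\cdot\|_\rho$ form a Banach algebra. Assign each nonconstant monomial to its first variable and divide by that variable. This defines linear operators $\sD_e$ with
\[
g=g(0)+\sum_et_e\sD_eg,\qquad \sum_e\|\sD_eg\|_\rho\le\|g\|_\rho/\rho .
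\]
The operator $\sP_\ell g=\sum_e(t_e-z^\vt_{\ell,e})\sD_eg$ has norm at most $1/2$, and $\sP_\ell g(0)=0$. Let $\sD^{\ell}_e=\sD_e(I-\sP_\ell)^{-1}$. Applying the last display to $(I-\sP_\ell)^{-1}g$ gives
\begin{equation}\label{eq:div}
g=g(0)+\sum_ez^\vt_{\ell,e}\,\sD^\ell_eg,\qquad \sum_e\|\sD^\ell_eg\|_\rho\le(2/\rho)\|g\|_\rho .
\end{equation}
Let $c_k^\vt(g)$ be the tensor of order $k$ with entries $(\sD^k_{e_k}\cdots\sD^1_{e_1}g)(0)$. Then $\|c^\vt_k(g)\|_1\le(2/\rho)^k\|g\|_\rho$.

Now let $g(0)=0$ and $\nabla g(0)=0$. Differentiating \eqref{eq:div} at $0$ shows that $c_1^\vt(g)=\nabla g(0)=0$. Apply \eqref{eq:div} successively with $\ell=1,\dots,K$, and use $|g'(t_j)-g'(0)|\le\|g'\|_\rho$ for each final quotient $g'$. By \eqref{eq:small}, for small $\eta$,
\begin{equation}\label{eq:rem}
\Big|g(t_j)-\sum_{k=2}^K\big\langle c^\theta_k(g),\,z^\theta_1(t_j)\otimes\dots\otimes z^\theta_k(t_j)\big\rangle\Big|\le(C\eta)^K\|g\|_\rho\le\|g\|_\rho/h .
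\end{equation}

\myparab{The estimator.} Define
\[
\hat\nu^\vt_a(g)=\sum_{k=2}^K\langle c^\vt_k(g),\bar Z^\vt_k\rangle,\qquad \bar Z^\vt_k=\avg_jZ^\vt_{1j}\otimes\dots\otimes Z^\vt_{kj}.
\]
Each $\sD_e$ lowers the order of vanishing at $0$ by at most one, and each $\sP_\ell$ raises it by at least one. So only Taylor coefficients of degree at most $K$ matter, and the Neumann series for $(I-\sP_\ell)^{-1}$ can be cut after its $K$-th power. Each tensor has at most $(d+1)^K=h^{O(1)}$ entries. The estimator is therefore computable in time polynomial in $h$.

\myparab{Error at the true parameters.} Let
\[
\Xi=\frac1h+\sum_{k=2}^K(2/\rho)^k\,\|\bar Z^\theta_k-\E\bar Z^\theta_k\| .
\]
By \eqref{eq:rem} and independence across groups, $|\hat\nu_a^\theta(g)-\nu_a(g)|\le\|g\|_\rho\,\Xi$. By \eqref{eq:small} and independence across groups and columns, $\E\|\bar Z^\theta_k-\E\bar Z^\theta_k\|\le(C\eta)^k/\sqrt h$. For small $\eta$ the resulting geometric series converges, so $\E\,\Xi\le C/\sqrt h$.

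\myparab{Sensitivity to the candidate.} By \eqref{eq:lip} and the resolvent identity, replacing $\theta$ by $\vt$ changes each operator $\sD^\ell_e$ by at most $C\epsilon_\ell$ in norm. Changing one factor at a time and using $\epsilon_\ell\le2^k\err(\vt)$ for $\ell\le k$, we get
\[
\|c^\vt_k(g)-c^\theta_k(g)\|_1\le C^k\|g\|_\rho\err(\vt).
\]
Let $U_{\ell j}=\|Z^\theta_{\ell j}\|+C\eta$. By \eqref{eq:lip}, it bounds $\|Z^\vt_{\ell j}\|$ for every candidate. Changing one factor at a time in $\bar Z_k$ as well gives
\[
|\hat\nu^\vt_a(g)-\hat\nu^\theta_a(g)|\le\|g\|_\rho\,\Gamma\err(\vt),\qquad
\Gamma=\sum_{k=2}^KC^k\avg_j\Big(\prod_{\ell\le k}U_{\ell j}+\sum_{\ell'\le k}\ \prod_{\ell\le k,\ \ell\ne\ell'}U_{\ell j}\Big).
\]
The $U_{\ell j}$ are independent and have means at most $C\eta$. Because the sum starts at $k=2$,
\[
\E\,\Gamma\le\sum_{k\ge2}C^k(k+1)(C\eta)^{k-1}\le C\eta
\]
for small $\eta$. Adding the two error bounds proves the lemma. \qed

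\end{document}
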